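\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\er}{Erd\H{o}s--R\'enyi }
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\overline{P}_N}
\newcommand{\La}{\overline{\Lambda}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Linear processes on \er graphs conditioned on stability:\\
percolation, endogeneity and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector autoregressive (VAR) and Hawkes processes with an exponential kernel on the graph $G(N,c/N)$, with weight $1/\theta\le1/3$ on each edge, and we condition the graph on the process being stable. We ask whether such a network can have a giant component and still amplify its input by a factor bounded in $N$. We prove that the probability of this tends to zero. In particular, for $c>1$ the mean intensity diverges with $N$ at every sufficiently weak coupling. For $c<1$ and Lebesgue-almost every $\theta\ge3$, it has instead a finite limit, although the spectrum reaches the instability point. In that regime the VAR autocorrelation lies between two power laws, and its upper decay exponent varies continuously with $c$. The same holds for the Hawkes process when $c$ is below a threshold. For almost every sufficiently large $\theta$, each process has long memory on an interval of values of $c$.
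\end{abstract}

\section{Introduction}

VAR models and Hawkes processes are the simplest descriptions of many units that excite one another. Their stability requires the interaction matrix $\alpha$ to have spectral radius below one, and fits to financial data are reported to lie close to this boundary~\cite{HBB}. Mastromatteo, Bacry and Muzy~\cite{MBM} studied the large-$N$ limit of these models on lattices, on random regular graphs, and in the Gaussian Orthogonal Ensemble, which they conditioned on stability. They set the \er graph aside because its largest eigenvalue diverges with $N$.

Here we apply their conditioning to the ensemble they set aside, and ask the following question. \emph{Can a sparse random network, known only to be stable, have a giant component and a bounded level of endogeneity?} On a $d$-regular graph with edge weight $1/\theta$ and $\theta>d$, the input is amplified by the finite factor $1/(1-d/\theta)$. One might expect the same of the \er graph at weak coupling, where the conditioning seems only to remove rare dense spots. This expectation is wrong. Our results, all for $\theta\ge3$, fall under the three headings of~\cite{MBM}.

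{\bf Stability.} For every mean degree $c>0$, the bulk of the spectrum reaches the instability point (Theorem~\ref{th:stab}).

{\bf Endogeneity.} For every $c$, a giant component is incompatible with a bounded mean intensity (Theorem~\ref{th:giant}). A giant component is present when $c>1$ and $\theta$ is large. For $c<1$ and almost every $\theta$, the mean intensity has a finite limit (Theorem~\ref{th:frag}). Thus, for almost every weak coupling, the endogeneity transition occurs at the percolation threshold $c=1$.

{\bf Relaxation.} For $c<1$ and almost every $\theta$, one exponent $\kappa(c)$ governs the correlations of both processes. It measures how well $\theta$ is approximated by spectral radii of random trees. If moreover $\theta$ is large, its range includes the values that give long memory (Theorem~\ref{th:long}).

The closest earlier work is the following.
\begin{itemize}
\item Gaussian matrices conditioned on their top eigenvalue were solved by Dean and Majumdar~\cite{DM}. Constraints or feedback that produce long time scales in dense networks with signed couplings are studied in~\cite{CB,McC}.
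\item The top eigenvalue of $G(N,c/N)$ is of order $\sqrt{\log N/\log\log N}$~\cite{KS}. Its lower tail is known on that scale~\cite{BBG}, with extensions to weighted graphs~\cite{GHN}. Our threshold is a constant, and we describe the conditioned graph.
\item Without conditioning, the limiting spectral measure has a continuous part exactly when $c>1$~\cite{BSV}. Bordiga, Cipolloni and Salvi~\cite{BCS} recently proved that it then has positive density at almost every energy. Theorem~\ref{th:giant} rests on a related smoothing effect. Their argument uses the independence of a Galton--Watson tree, which the conditioning destroys. We also need one prescribed energy, the one at which the constraint acts.
\item Shearer~\cite{Sh} proved that spectral radii of trees are dense above $\sqrt{2+\sqrt5}$, and we use his construction. Continuously varying exponents caused by rare regions are familiar from Griffiths phases of the contact process on networks~\cite{Mu}.
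\end{itemize}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:giant} and~\ref{sec:frag} treat networks with and without a giant component, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Linear systems on a stable random graph}\label{sec:model}

\subsection{Definition}

Fix $\theta\ge3$ and $c>0$. To a graph with adjacency matrix $A$ we associate $\alpha=A/\theta$, and we call the graph \emph{stable} if $\|\alpha\|<1$. Let $P_N$ be the law of $G(N,c/N)$, and let
\[
\Pb=P_N(\,\cdot\mid\|\alpha\|<1).
\]
Limits in probability refer to $\Pb$, with $c$ and $\theta$ fixed. The limit $N\to\infty$ is always taken first. Stability is a decreasing event, so Harris' inequality~\cite{Ha} gives
\begin{equation}\label{eq:harris}
\Pb(E)\le P_N(E)\qquad\text{for every increasing event }E.
\end{equation}

\subsection{Observables}

We take the kernel $\alpha e^{-\tau}$, $\tau>0$, and unit exogenous intensities. In both models the mean intensities and their average are~\cite{MBM}
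\[
\Lambda=(1-\alpha)^{-1}\one,\qquad \La=\frac1N\sum_i\Lambda_i .
\]
For the Hawkes process, $1-1/\La$ is the fraction of events that are endogenous.

The index $j=1$ refers to the VAR model, with noise covariance $\Sigma_1=1$. The index $j=2$ refers to the Hawkes process, for which $\Sigma_2=\diag\Lambda$. The response function is $\delta(\tau)+\alpha e^{-(1-\alpha)\tau}$. The covariance formula of~\cite{MBM} and cyclicity of the trace then give the average autocorrelation at lag $\tau>0$:
\begin{equation}\label{eq:corr}
\Cb_j(\tau)=\frac1N\tr[\Sigma_jf_\tau(\alpha)],\qquad
f_\tau(\lambda)=\Big(\lambda+\frac{\lambda^2}{2(1-\lambda)}\Big)e^{-(1-\lambda)\tau}.
\end{equation}
\emph{Long memory} means that the limit of $\Cb_j$ is finite but not integrable at infinity.

We shall work with the Green function and its one-step map,
\[
R=(\theta-A)^{-1}=\sum_{k\ge0}\theta^{-k-1}A^k,\qquad F(s)=\frac1{\theta-s}\quad(0\le s<\theta).
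\]
The entries of $R$ are non-negative, $R_{ii}\ge1/\theta$, and $\La=\theta N^{-1}\sum_{i,k}R_{ik}$.

\subsection{Stability in the conditioned ensemble}

\begin{theorem}\label{th:stab}
For $\theta\ge3$ and $c>0$ there is $K<\infty$ with the following property. For each fixed $\eps\in(0,1/2]$, with probability tending to one, $\alpha$ has at least $\eps^KN$ eigenvalues in $[1-\eps,1)$. In particular $\|\alpha\|\to1$ in probability.
\end{theorem}

The proof, in Appendix~\ref{app:trees}, uses only small tree components. The theorem does not decide whether $\La$ is bounded, since that depends on how many modes are nearly unstable.

\section{The percolating case}\label{sec:giant}

\subsection{Endogeneity in the presence of a giant component}

Let $L_N$ be the size of the largest component.

\begin{theorem}\label{th:giant}
(a) Let $\theta\ge3$ and $c>0$. For all $\delta,M>0$,
\begin{equation}\label{eq:main1}
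\Pb\big(L_N\ge\delta N,\ \La\le M\big)\to0 .
\end{equation}
Moreover, for every $\tau>0$ and every positive sequence $\eta_N\to0$,
\begin{equation}\label{eq:main2}
\Pb\big(L_N\ge\delta N,\ \Cb_1(\tau)\le M,\ \La\le\eta_NN\big)\to0 .
\end{equation}
(b) For every $c_0>1$ there is $\theta_0$ such that $\La\to\infty$ in probability whenever $c\ge c_0$ and $\theta\ge\theta_0$.
\end{theorem}

Under the assumptions of (b), the fraction of endogenous events tends to one, however weak the coupling. Since $\La\le1/(1-\|\alpha\|)$, statement~\eqref{eq:main2} leaves a percolating network two options. Either its VAR correlations diverge, or $1-\|\alpha\|$ is at most of order $1/N$.

\subsection{Criticality}

The theorem follows from a version of the cavity equation~\cite{Ro} that includes the stability constraint. For a measure on $[0,\infty)$, let $F_*$ denote restriction to $[0,\theta)$ followed by push-forward under $F$. For $x>0$ and finite measures $\mu_f,\mu$ on $(0,\infty)$, consider
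\begin{equation}\label{eq:cavity}
\sigma=x\sum_{d\ge0}\frac{\mu_f^{*d}}{d!},\qquad
\mu_f=F_*\sigma,\qquad
\mu=F_*\Big(\sigma*\sum_{d\ge1}\frac{\mu^{*d}}{d!}\Big).
\end{equation}
Up to a factor $c$, the measures $\mu_f$ and $\mu$ describe the values $R_{ii}$ on small and on large components.

\begin{proposition}\label{pr:cavity}
Let $\delta,M>0$ and $\eta_N\to0$. Suppose that the probability of
\[
E_N=\{L_N\ge\delta N,\ N^{-1}\tr R\le M,\ \La\le\eta_NN\}
\]
does not tend to zero. Then \eqref{eq:cavity} has a solution with $\mu\ne0$ and $\int g\,\mu(dg)<\infty$.
\end{proposition}

\begin{proposition}\label{pr:tail}
For $\theta\ge3$, every solution of \eqref{eq:cavity} with $\mu\ne0$ satisfies
\[
\liminf_{t\to\infty}t\,\mu([t,\infty))>0 .
\]
\end{proposition}

These are proved in Appendices~\ref{app:cavity} and~\ref{app:tail}. The reason for the second is that a giant component feeds a vertex with many small random contributions. These give the margin $1/R_{ii}$ a density component, which the constraint cuts off at zero without making it vanish there.

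\begin{proof}[Proof of Theorem~\ref{th:giant}]
(a) The tail in Proposition~\ref{pr:tail} has infinite mean, so $\Pb(E_N)\to0$. This gives \eqref{eq:main1} because $N^{-1}\tr R\le\La$. It gives \eqref{eq:main2} because $f_\tau(\lambda)-\frac1{2(1-\lambda)}$ is bounded on $[-1,1)$.

(b) We must show that a giant component exists. Under $P_N$, the ratio $L_N/N$ satisfies a large deviation principle at speed $N$, with a rate that vanishes only at the typical value~\cite{OC}. By monotonicity in $c$, there are $\delta,b>0$ such that $P_N(L_N<\delta N)\le e^{-bN}$ for $c\ge c_0$ and large $N$. Decrease $b$ so that, at $c=10$, having fewer than $2N$ edges also has probability at most $e^{-bN}$.

A graph with all degrees below $\theta$ is stable. For $c\le10$ and large $\theta$, Harris' inequality therefore gives
\[
P_N(\text{stable})\ge P(\mathrm{Bin}(N,10/N)<\theta)^N\ge e^{-bN/2}.
\]
This settles $c_0\le c\le10$. It also shows that at $c=10$ there are at least $2N$ edges with $\Pb$-probability tending to one. The same then holds for $c>10$, since the likelihood ratio increases with the number of edges.

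If $L_N\le N/q$ for an integer $q$, the components can be grouped into $q$ classes of size at most $2N/q$. These contain at most $N^2/q$ pairs in total. Hence
\[
P_N(L_N\le N/q,\ \text{at least $2N$ edges})\le q^N\Big(\frac{ec}{2q}\Big)^{2N}.
\]
For large $q$ this is $o(e^{-cN})$, whereas $P_N(\text{stable})\ge P_N(\text{no edge})\ge e^{-cN}$.
\end{proof}

\section{The fragmented case}\label{sec:frag}

\subsection{Endogeneity and relaxation below the percolation threshold}

Sums over $T$ run over isomorphism classes of finite stable trees. Let $|T|$ be the number of vertices, $a_T=1/|\mathrm{Aut}\,T|$, and $\eps_T=1-\|\alpha_T\|$. We show in Appendix~\ref{app:frag} that for $c<1$ there is a unique $x=x(c)>0$ with
\begin{equation}\label{eq:x}
\sum_T|T|\,a_Tx^{|T|}=c .
\end{equation}
With this $x$, define
\[
\kappa(c)=\sup\Big\{s:\sum_Ta_Tx^{|T|}\eps_T^{-s}<\infty\Big\},\qquad
C_j(\tau)=\frac1c\sum_Ta_Tx^{|T|}q_j(T,\tau),
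\]
where $q_j(T,\tau)\ge0$ is the trace in \eqref{eq:corr} computed on $T$.

\begin{theorem}\label{th:frag}
For Lebesgue-almost every $\theta\ge3$, the following hold for all $c\in(0,1)$.

(a) The function $\kappa$ is finite, continuous, strictly decreasing and greater than $1$. It tends to infinity as $c\to0$.

(b) $\La$ converges in probability to a finite constant. The empirical spectral measure of $\alpha$ converges in probability to a measure $\rho$ with $\rho([1-\eps,1])=o(\eps)$.

(c) If $\kappa(c)<j$, then $\Cb_j(\tau)\to\infty$ in probability. If $\kappa(c)>j$, then $\Cb_j(\tau)\to C_j(\tau)<\infty$ in probability, and
\[
-\infty<\liminf_{\tau\to\infty}\frac{\log C_j(\tau)}{\log\tau}\le
\limsup_{\tau\to\infty}\frac{\log C_j(\tau)}{\log\tau}=j-\kappa(c).
\]
In this case $C_j$ is integrable if $\kappa(c)>j+1$, and not integrable if $\kappa(c)<j+1$.
\end{theorem}

When $\kappa>2$, the Hawkes and VAR exponents on the same network differ by exactly one. This quantifies a footnote of~\cite{MBM}, which observes that degree fluctuations add a power of the response function in the Hawkes case.

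{\bf The exceptional couplings.} The words ``almost every'' cannot be removed. Consider the $\theta>3$ such that $0<\theta-\|A_T\|<e^{-|T|^2}$ for infinitely many trees. By Lemma~\ref{le:shearer} below, they form a dense $G_\delta$ set. A component $T$ contributes at least $1/\eps_T$ to $N\La$, and $a_T\ge1/|T|!$. Lemma~\ref{le:count} then shows that $\La\to\infty$ for these $\theta$ and every $c>0$.

\subsection{Criticality}

Long memory requires $\kappa$ to be small, so that nearly unstable trees must be abundant.

\begin{theorem}\label{th:long}
For every $\eta>0$ there is $\theta_1$ with the following property. If $\theta\ge\theta_1$ and $c<1$ is close enough to $1$, depending on $\theta$ and $\eta$, then $\kappa(c)\le1+\eta$ and $C_1(\tau)\ge\tau^{-\eta}$ for all large $\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:long}. By Theorem~\ref{th:frag}, for almost every $\theta\ge\theta_1$ the function $\kappa$ takes every value in $(1+\eta,\infty)$. Take $\eta<1$ and let $c$ increase from $0$ to $1$. The system passes through three regimes, in this order:
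\begin{center}
\begin{tabular}{c|c|c}
 & VAR & Hawkes\\ \hline
$\kappa>3$ & integrable correlations & integrable correlations\\
$2<\kappa<3$ & integrable correlations & long memory\\
$1<\kappa<2$ & long memory & diverging correlations
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

For $\theta\ge3$, an \er graph conditioned on stability cannot both percolate and keep its endogeneity bounded. In this ensemble, an endogenous fraction tending to one therefore requires no tuning of the coupling.

The authors of~\cite{MBM} asked for a non-negative variant of the \er ensemble whose top eigenvalue concentrates and touches the bulk, with a spectral density vanishing there. For $c<1$ and almost every $\theta\ge3$, Theorems~\ref{th:stab} and~\ref{th:frag} provide one, with vanishing understood as $\rho([1-\eps,1])=o(\eps)$. Its spectral measure is atomic, and its slow modes live on finite components. No negative interactions are needed for its slow relaxation.

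Several points remain open. We give no rate for the divergence of $\La$, and we do not determine which of the two options after Theorem~\ref{th:giant} occurs. We do not locate the percolation threshold exactly at fixed $\theta$. We also do not know whether the two exponents in Theorem~\ref{th:frag}(c) coincide.

\appendix

\section{Finite trees close to the instability point}\label{app:trees}

Join a new vertex $o$ to a set $V$ of vertices of a stable graph with Green function $R'$, and put $s=\sum_{i,k\in V}R'_{ik}$. By the Schur complement formula, the new graph is stable if and only if $s<\theta$. In that case, extending $R'$ by zero,
\begin{equation}\label{eq:schur}
R_{oo}=F(s),\qquad R_{ok}=R_{oo}\sum_{i\in V}R'_{ik}\ \ (k\ne o),\qquad
R_{ik}=R'_{ik}+\frac{R_{oi}R_{ok}}{R_{oo}}.
\end{equation}
The \emph{value} of a stable tree rooted at $o$ is $R_{oo}$, which is at most $1/(\theta\eps_T)$. The \emph{load} of a finite forest of such trees is the sum of their values. Degrees in a stable graph are below $\theta^2$, by comparison with a star. The map $F$ has two fixed points, $a<2/5$ and $1/a$.

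The first lemma is Shearer's construction~\cite{Sh}, with its rate made explicit.

\begin{lemma}\label{le:shearer}
For $s\in[a,\theta]$ and $n\ge0$, some forest with at most $(\theta^2+1)n$ vertices has load in $[s-\theta(3/4)^n,s)$. Consequently, for $\eps\le1/2$ there is a stable tree with $\eps_T\le\eps$, $|T|\le K\log(1/\eps)$ and $a_T\ge\eps^K$, where $K=K(\theta)$.
\end{lemma}

\begin{proof}
For $n=0$ take the empty forest. For $n\ge1$ write $s=m/\theta+g$, with an integer $0\le m\le\theta^2$ and $a\le g<a+1/\theta<3/4$. Then $g=F(s')$ with $s'\in[a,\theta)$. Take the forest for $(s',n-1)$, join its roots to a new root, and add $m$ isolated vertices. Since $0<F'\le g^2<3/4$ on $[0,s']$, the load is as required.

Now take $s=\theta$ and join the roots to one more vertex. The resulting tree is stable and has $\eps_T\le(3/4)^n$. Its degrees are bounded, so $|\mathrm{Aut}\,T|\le e^{O(|T|)}$.
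\end{proof}

Let $N_T$ count the components isomorphic to $T$, and $N_\bullet$ the isolated vertices.

\begin{lemma}\label{le:count}
For every $c>0$, we have $N_\bullet\ge e^{-c}N/2$ with probability tending to one. For each stable tree $T$,
\[
N_T/N-c^{-1}a_T(cN_\bullet/N)^{|T|}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:harris}. For a connected stable graph $H$ with $e(H)$ edges, put $w_H=(c/(N-c))^{e(H)}/|\mathrm{Aut}\,H|$. The component counts have law proportional to $\prod_Hw_H^{N_H}/N_H!$ on $\{\sum_H|H|N_H=N\}$. Let $n=|T|\ge2$, and write $(m)_n$ for the falling factorial. Exchanging a copy of $T$ for $n$ isolated vertices gives, for any function $\varphi$,
\begin{equation}\label{eq:switch}
\E[N_T\,\varphi(N_T-1,N_\bullet+n)]=w_T\,\E[(N_\bullet)_n\,\varphi(N_T,N_\bullet)].
\end{equation}
It follows that
\[
\E\big(N_T-w_T(N_\bullet)_n\big)^2=\E N_T+w_T^2\,\E\big[(N_\bullet)_n^2-(N_\bullet)_{2n}\big]=O(N).\qedhere
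\]
\end{proof}

Theorem~\ref{th:stab} follows by applying Lemma~\ref{le:count} to the tree of Lemma~\ref{le:shearer}.

\section{Derivation of the cavity equation}\label{app:cavity}

We prove Proposition~\ref{pr:cavity}. We may assume $\eta_N\ge1/N$ and, along a subsequence, $\Pb(E_N)\ge p_0>0$.

Let $n_i$ be the size of the component of $i$. Let $\nu_N$ be the empirical law of the pairs $\xi_i=(R_{ii},n_i)$ on the compact space $\mathcal X=[0,\infty]\times\{1,2,\dots,\infty\}$. Put
\[
Y=N^{-2}\sum_{i,k}R_{ik},\qquad W=\min\{1,(2-Y/\eta_N)_+\}.
\]
Primes denote the same objects after vertex $1$ is deleted, keeping the factor $N^{-2}$. Then $W\le W'$, and $W=1$ on $E_N$.

Let $f$ be continuous on $\mathcal X$ and zero when its first argument is large. Define $\tilde f(s,n)=f(F(s),n)$ for $s<\theta$, and $\tilde f(s,n)=0$ otherwise. This function is continuous on $\mathcal X$, so
\[
\mathcal T\nu(f)=e^{-c}\sum_{d\ge0}\frac{c^d}{d!}\int\tilde f\Big(\sum_{i\le d}g_i,\,1+\sum_{i\le d}n_i\Big)\,d\nu^{\otimes d}
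\]
is continuous in the probability measure $\nu$.

{\bf Adding one vertex.} Given the graph $G'$ without vertex $1$, the neighbourhood $V$ of $1$ is a binomial subset conditioned on stability. That event has probability $Z\ge(1-c/N)^{N-1}$. All estimates in this step are uniform on $\{W'>0\}$, where $Y'\le2\eta_N$.

For an unconditioned binomial set $V$, both
\[
\sum_{i\ne k\in V}R'_{ik}\qquad\text{and}\qquad\frac1N\sum_{i\in V}\sum_kR'_{ik}
\]
have expectation $O(\eta_N)$. For fixed $m$, the probability that two points of $V$ lie in the same component of size at most $m$ is $O(1/N)$. By \eqref{eq:schur} and Poisson approximation,
\begin{equation}\label{eq:onevertex}
\E[f(\xi_1)\mid G']=Z^{-1}\mathcal T\nu_N'(f)+o(1).
\end{equation}

Where $f(\xi_1)\ne0$, the entry $R_{11}$ is bounded. There \eqref{eq:schur} shows that $u=N^{-1}\sum_kR_{1k}$ is $O(\eta_N)$ in probability. Hence $Y-Y'=u^2/R_{11}=o(\eta_N)$ and $W'-W\to0$ in probability. Likewise, $R_{kk}-R'_{kk}\le\theta R_{1k}^2$ is $o(1)$ for all but $o(N)$ vertices $k$. The truncated size $\min(n_k,m)$ changes for at most $m\theta^2$ vertices. So on this event the weak distance between $\nu_N$ and $\nu_N'$ tends to zero in probability.

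{\bf Passing to the limit.} Let $\Theta$ be a continuous function of $\nu$. Exchangeability of the vertices, the previous paragraph and \eqref{eq:onevertex} give
\begin{align*}
\E[\nu_N(f)\Theta(\nu_N)W]&=\E[f(\xi_1)\Theta(\nu_N')W']+o(1)\\
&=\E[\mathcal T\nu_N'(f)\,\Theta(\nu_N')\,W'/Z]+o(1).
\end{align*}
Along a further subsequence, the law of $\nu_N$ weighted by $W$ converges to a finite measure $\mathbb Q$, and the law of $\nu_N'$ weighted by $W'/Z$ converges to a finite measure $\mathbb Q'$. Thus
\[
\nu(f)\,\mathbb Q(d\nu)=\mathcal T\nu(f)\,\mathbb Q'(d\nu).
\]
Let $z(\nu)$ be the density of the part of $\mathbb Q'$ that is absolutely continuous with respect to $\mathbb Q$. Using a countable determining family of functions $f$, we find that $\mathbb Q$-almost every $\nu$ satisfies $\nu=z(\nu)\mathcal T\nu$ on $\{g<\infty\}$.

For every $m$, the set $\{\nu:\int g\,d\nu\le M,\ \nu(n\ge m)\ge\delta\}$ is closed, so it has $\mathbb Q$-mass at least $p_0$. These sets decrease with $m$. Hence some solution $\nu$ has $\int g\,d\nu\le M$ and $\nu(n=\infty)\ge\delta$, and necessarily $z(\nu)>0$. Let $\mu_f$ and $\mu$ be the $g$-marginals of $c\nu$ on $\{n<\infty\}$ and $\{n=\infty\}$. They satisfy \eqref{eq:cavity} with $x=ce^{-c}z(\nu)$. \qed

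\section{Tail of the Green function on large components}\label{app:tail}

We prove Proposition~\ref{pr:tail}. We first extract from \eqref{eq:cavity} a branching recursion with no constraint, in the spirit of the splitting technique for Markov chains~\cite{Nu}. We then show that this recursion produces a density.

\subsection{The bottom of the support}

By induction on the forest, every load is an atom of $\sigma$. The distinct points $F^n(0)$ carry $\mu_f$-mass at least $x^n$, so $x<1$. Also $\sigma(\{0\})=x$, and $\sigma$ has no mass in $(0,1/\theta)$.

By \eqref{eq:cavity}, the smallest point $g_*$ of the support of $\mu$ is fixed by $F$. For small $\eps>0$, the same equation gives
\[
\mu([g_*,F(g_*+\eps)])=x\,\mu([g_*,g_*+\eps]).
\]
If $g_*=1/a$, then $F(g_*+\eps)>g_*+\eps$, which contradicts $x<1$. So $g_*=a$.

Put $I=[0,1/2)$ and $\nu_0=\mu|_I/\mu(I)$. The support of $\nu_0$ contains $a$ and $F(2a)$, so $\nu_0$ is not a point mass.

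\subsection{Random rays}

The measure $\mu$ is the image of
\begin{equation}\label{eq:family}
\sigma(ds)\,\frac1{d!}\prod_{i\le d}\mu(dg_i)\ \one\Big\{s+\sum_ig_i<\theta\Big\},\qquad d\ge1,
\end{equation}
under $g=F(s+\sum_ig_i)$. Disintegrating over $g$ gives a random rule that assigns to a vertex of value $g$ a potential $s$ and $d\ge1$ children with their values. Iterate this rule from a root $o$ whose value has law $\nu_0$.

A \emph{ray} starts at $o$ and repeatedly moves to a uniformly chosen child. From now on $g_0,g_1,\dots$ are the values along a ray. Let $y_n$ be the potential at depth $n$ plus the values of the children not chosen, so that $g_n=F(y_n+g_{n+1})$. Take an independent $h_0\sim\nu_0$ and set $h_{n+1}=F(y_n+h_n)$. Then
\begin{equation}\label{eq:rev}
\frac{1-g_nh_n}{g_n}=\theta-h_n-y_n-g_{n+1}=\frac{1-g_{n+1}h_{n+1}}{h_{n+1}} .
\end{equation}
In particular, the condition $g_nh_n<1$ propagates, and $h_n$ is well defined.

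The measure $\pi=(\mu\otimes\mu)|_{\{gh<1\}}$ is invariant for the chain $(h_n,g_n)$. Indeed, put $\omega=\sigma*\sum_{d\ge1}\mu^{*(d-1)}/d!$. Starting from $\pi$, the triple $(h_0,y_0,g_1)$ is distributed as
\[
\mu(dh)\,\omega(dy)\,\mu(dg)\,\one\{h+y+g<\theta\},
\]
and invariance follows from $\mu=F_*(\omega*\mu)$. Our chain is the stationary chain conditioned to start in $I^2$, an event of some probability $p>0$. We draw three consequences.

(R1) \emph{$\limsup_nP((h_n,g_n)\in I^2)\ge p$.} This follows from the mean ergodic theorem and the Cauchy--Schwarz inequality.

(R2) \emph{Two independent rays in the same tree separate almost surely.} In the stationary chain, consider the event that $h_0\in I$, the root has potential $0$, and it has exactly two children, both with values in $I$. This event has positive probability. Given it, $g_1$ has law $\nu_0$, because the constraint holds automatically. By Poincar\'e recurrence, the ray then meets infinitely many vertices with two children. The same is therefore true of a ray started from $\nu_0$, which proves the claim.

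(R3) \emph{The product $g_0\cdots g_{n-1}$ tends to zero in probability.} By \eqref{eq:rev},
\[
(g_0\cdots g_{n-1})^2=\frac{h_n(1-g_0h_0)}{h_0(1-g_nh_n)}\prod_{i<n}g_ih_i .
\]
The first factor is tight by stationarity. All terms of the last product are below $1$, and by recurrence infinitely many are below $1/4$.

\subsection{Removing the constraint}

\begin{lemma}\label{le:split}
Let $J=[0,1/2]$. There are $a_0>0$, a bounded random integer $d\ge0$ with $\E d>1$, and a random smooth map $\Phi:J^d\to J$ satisfying
\[
\partial_i\Phi\ge a_0,\qquad\sum_i\partial_i\Phi\le\tfrac12,\qquad|\partial_i\partial_l\Phi|\le2,
\]
such that $\Phi(X_1,\dots,X_d)\sim\nu_0$ when the $X_i\sim\nu_0$ are independent of each other and of $(d,\Phi)$.
\end{lemma}

\begin{proof}
Fix $k>1/p$ and run $k$ independent rays. Let $u_i$ be the vertex of ray $i$ at depth $n-1$, and let $z_i$ be the value on that ray at depth $n$. By (R2), the $u_i$ are distinct with probability tending to one as $n\to\infty$. We work on this event.

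Let $U$ be the tree formed by the rays up to depth $n-1$. For $u\in U$, let $V_u$ be its potential plus the values of its children that lie on no ray. Let $\mathcal D$ consist of $U$, the $u_i$ and the $V_u$. For $t\in[0,\infty)^k$, put
\[
H(t)=\theta-A_U-\diag V-\sum_it_ie_{u_i}e_{u_i}^T,\qquad R(t)=H(t)^{-1}.
\]
Eliminate the vertices from the leaves upward. This shows that $H(t)$ is positive definite exactly when all arguments of $F$ in the recursion are below $\theta$, and that $R(t)_{oo}$ is then the root value. On this domain the entries of $R(t)$ are positive and increasing in $t$. Substituting \eqref{eq:family} at each vertex of $U$, we see that $(\mathcal D,z)$ has a law of the form
\begin{equation}\label{eq:gibbs}
m(d\mathcal D)\prod_i\mu(dz_i)\ \one\{H(z)\text{ positive definite},\ R(z)_{oo}\in I\}.
\end{equation}

The entry $R(z)_{ou_i}$ is the product in (R3) for ray $i$. If $w$ is the last common vertex of rays $i$ and $l$, then at $t=z$
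\[
R_{u_iu_l}=R_{ww}R_{ou_i}R_{ou_l}/R_{ow}^2 .
\]
The entries $R_{ww}$ and $R_{ow}$ do not depend on $n$ once the rays have separated. So the largest of the entries $R(z)_{ou_i}$ and $R(z)_{u_iu_l}$, $i\ne l$, which we call $\delta_n$, tends to zero in probability.

Let $S=\{i:z_i\in I,\ R(0)_{u_iu_i}<1/2\}$. Eliminating vertices from the root down ray $i$ computes $R(0)_{u_iu_i}$ by the recursion that defines $h_n$, with starting point $0$ and with inputs no larger than the $y$'s. Thus $R(0)_{u_iu_i}\le h_n$ on that ray, and (R1) gives
\[
\limsup_n\E|S|\ge kp>1.
\]

Now condition on $\mathcal D$, $S$ and $(z_i)_{i\notin S}$. Let $z^0$ be $z$ with its coordinates in $S$ set to zero. Put $R^0=R(z^0)$, $Q=(R^0_{u_iu_l})_{i,l\in S}$ and $b=(R^0_{ou_i})_{i\in S}$. Call the conditioning data \emph{good} if
\[
\|Q\|\le1,\qquad|b|^2\le1/8,\qquad R^0_{oo}+|b|^2<1/2 .
\]
Since $z_l<\theta$, the resolvent identity gives $Q_{ii}\le1/2+k\theta\delta_n^2$. The other entries of $Q$ and those of $b$ are at most $\delta_n$, and $R^0_{oo}\le g_0<1/2$. So the data are good with probability tending to one.

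For good data and $t\in J^S$, put $D=\diag t$. The matrix $H(z^0+t)$ is positive definite, and
\[
\Phi(t):=R(z^0+t)_{oo}=R^0_{oo}+b^TD(1-QD)^{-1}b\in I .
\]
The indicator in \eqref{eq:gibbs} is therefore identically one. Hence, given good data, the $(z_i)_{i\in S}$ are independent with law $\nu_0$.

At $z^0+t$, the vector $(R_{ou_i})_{i\in S}$ equals $(1-QD)^{-1}b$. The block $(R_{u_iu_l})_{i,l\in S}$ equals $(1-QD)^{-1}Q$, which has norm at most $2$. Consequently
\[
\partial_i\Phi=R_{ou_i}^2\ge\theta^{-2n},\qquad\sum_i\partial_i\Phi\le4|b|^2\le\tfrac12,\qquad
0\le\partial_i\partial_l\Phi=2R_{ou_i}R_{u_iu_l}R_{ou_l}\le2 .
\]
Take $d=|S|$ for good data. In all other cases take $d=0$ and let $\Phi$ be the constant $g_0$. For a suitable $n$ we have $\E d>1$.
\end{proof}

\subsection{Existence of a density}

The next proof compares a law with a mixture of Gaussians, one scale at a time. This idea is used for stochastic differential equations in~\cite{FP}. A related conclusion for unconditioned Galton--Watson trees is obtained by Fourier methods in~\cite[Lemma 4.5]{BCS}.

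\begin{lemma}\label{le:ac}
The measure $\nu_0$ has a non-zero absolutely continuous part.
\end{lemma}

\begin{proof}
Independent copies of $(d,\Phi)$ generate a supercritical Galton--Watson tree. By contraction they determine a value at each vertex, and the root value has law $\nu_0$. Let $\nu_1$ be its law given survival. We show that $\nu_1$ is absolutely continuous.

The law $\nu_1$ has positive variance. Indeed, with positive probability $d\ge2$ and the first child survives. The second input then still has law $\nu_0$, and $\Phi$ is strictly increasing in it.

Condition on survival, and absorb the values of extinct branches into the maps. We obtain a recursion for $\nu_1$ with the same derivative bounds, whose offspring number $d'$ satisfies $d'\ge1$ and $P(d'\ge2)>0$. By convexity, its generation sizes satisfy $\E[1/Z_m]\le(\E[1/d'])^m$.

We use the following distortion bound.

(D) \emph{If $\Psi$ is the composite map of $m$ generations, each function $\log\partial_u\Psi$ is Lipschitz in the supremum norm, with a constant independent of $m$.}

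To see this, write $\log\partial_u\Psi$ as a sum of $m$ logarithms of partial derivatives. By contraction, their Lipschitz constants in the inputs of $\Psi$ decrease geometrically. The same argument applies to a composition of one-variable maps along a path.

For large $n$, set $m=\lceil\sqrt n\rceil$, $M=n^{16}$ and $r=2^{-n}n^{-6}$. The probabilities $P(Z_m<M)\le M(\E[1/d'])^m$ are summable in $n$. Reveal the composite $\Psi$ of the first $m$ generations. If $Z_m\ge M$, select the first $M$ vertices of generation $m$ and reveal the values of the others.

For each selected $u$, put $B_u=\sup\partial_u\Psi\ge a_0^m$. Follow first children from $u$, revealing the maps and the values of all other children. Stop as soon as the resulting map $F_u:J\to J$ satisfies $B_u|F_u(J)|\le r$. For large $n$ this takes at least one step, so (D) gives $B_uF_u'\asymp r$, with constants independent of $n$.

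Given everything revealed, the values $X_u$ at the stopping points are independent with law $\nu_1$. Linearize $\Psi$ at the point $(F_u(0))_u$. By (D), the root value equals
\[
\text{const}+\sum_ub_uF_u(X_u)+O(Ma_0^{-m}r^2),\qquad b_u\asymp B_u .
\]
The error is $o(r)$. The $M$ summands have range $O(r)$ and variance of order $r^2$. By the Berry--Esseen theorem, the conditional distribution function is uniformly within $O(n^{-8})$ of a Gaussian one, whose standard deviation is of order $\sqrt M\,r=n^22^{-n}$.

For a measure $\nu$, let $\Delta_n(\nu)=\sum_K|\nu(K^-)-\nu(K^+)|$. Here $K$ runs over the dyadic intervals of length $2^{-n}$, and $K^\pm$ are the halves of $K$. Our Gaussian has $\Delta_n=O(n^{-2})$. On the $n^4$ intervals nearest its mean, replacing it by the conditional law costs $O(n^{-4})$. Both laws have mass $O(n^{-4})$ outside these intervals. Averaging over the revealed data gives
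\[
\Delta_n(\nu_1)\le O(n^{-2})+P(Z_m<M).
\]
Now $\Delta_n(\nu_1)$ is the $L^1$ distance between successive dyadic histograms of $\nu_1$. These histograms therefore converge in $L^1$, and their limit is a density for $\nu_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tail}]
By Lemma~\ref{le:ac}, $\mu\ge\varphi(g)\,dg$ for some bounded $\varphi\ge0$ on $J$ with positive integral. The function $\varphi*\varphi$ is continuous, so it has a positive lower bound on an open interval $O\subset(0,1)$. By Lemma~\ref{le:shearer}, $\sigma$ has an atom in $\theta-O$. Hence $\sigma*\mu^{*2}$ dominates a positive multiple of Lebesgue measure near $\theta$. The claim follows from $\mu\ge\frac12F_*(\sigma*\mu^{*2})$.
\end{proof}

\section{Observables below the percolation threshold}\label{app:frag}

We prove Theorem~\ref{th:frag}.

\subsection{The limit of component sums}

For $c<1$, the graph $G(N,c/N)$ has three standard properties~\cite{Bo}. The size of the component of a given vertex is tight. The number of vertices in components containing a cycle is tight. With probability tending to one, all components have size at most $K\log N$, for a constant $K=K(c)$. By \eqref{eq:harris}, all three hold under $\Pb$.

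By Lemma~\ref{le:count} and the first property, any limit in law of $cN_\bullet/N$ satisfies \eqref{eq:x} almost surely. The left side of \eqref{eq:x} is strictly increasing. So $x(c)$ exists and is unique, and
\[
cN_\bullet/N\to x(c),\qquad N_T/N\to c^{-1}a_Tx(c)^{|T|}.
\]
The function $x(c)$ is strictly increasing on $(0,1)$. It therefore stays below the radius of convergence $x_*(\theta)$ of $\sum_Ta_Tx^{|T|}$. It is continuous, and $x(c)\le c$.

Let $q\ge0$ be a function of connected stable graphs, and write $x=x(c)$. We claim that
\begin{equation}\label{eq:lln}
\frac1N\sum_{\text{components }H}q(H)\to\frac1c\sum_Ta_Tx^{|T|}q(T)\quad\text{in probability}
\end{equation}
if the series diverges, or if it converges with $x$ replaced by some $y>x$. The first case follows by keeping finitely many terms.

For the second, fix $x<x'<y$ and put $m=x'N/c$, so that $N_\bullet\le m$ with probability tending to one. For $2\le n=|T|\le K\log N$ and large $N$, equation \eqref{eq:switch} gives
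\[
\E[N_T\one\{N_\bullet\le m\}]\le w_T(m+n)^n\le c^{-1}Na_Ty^n .
\]
This controls the large trees uniformly. Components with a cycle contribute a tight amount before division by $N$. This proves \eqref{eq:lln}.

\subsection{The exponent}

For $0<x<x_*(\theta)$, put
\[
\mathcal S_\theta(x,s)=\sum_Ta_Tx^{|T|}\eps_T^{-s},\qquad\hat\kappa(x)=\sup\{s:\mathcal S_\theta(x,s)<\infty\}.
\]
The function $\hat\kappa$ is non-negative, and it is finite by Lemma~\ref{le:shearer}. By H\"older's inequality it is concave in $\log x$, hence continuous. In particular, inserting a power of $|T|$ in the series does not change $\hat\kappa$.

There are at most $4^n$ trees with $n$ vertices. By the Borel--Cantelli lemma, for almost every $\theta$ there is $b>0$ with $\eps_T\ge b\,5^{-|T|}$ for all stable $T$. For such $\theta$,
\begin{equation}\label{eq:strict}
\hat\kappa(x)\ge\hat\kappa(y)+\log_5(y/x)\qquad(x<y<x_*).
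\end{equation}

Next take rationals $\theta'>3$, $0<s<1$ and $0<y<x_*(\theta')$. Integrating term by term gives
\[
\int_3^{\theta'}\mathcal S_\theta(y,s)\,d\theta\le\frac{\theta'}{1-s}\,\mathcal S_{\theta'}(y,0)<\infty .
\]
The function $x_*$ is monotone, so it is continuous outside a countable set. At a continuity point $\theta$, every $y<x_*(\theta)$ satisfies $y<x_*(\theta')$ for some rational $\theta'>\theta$. Hence, for almost every $\theta$, we have $\hat\kappa\ge1$ on $(0,x_*)$. Together with \eqref{eq:strict}, this proves (a).

A tree contributes at most $|T|/\eps_T$ to $N\La$. Since $\kappa>1$, \eqref{eq:lln} gives a finite limit for $\La$. It also gives convergence of the spectral measure, with
\[
\rho([1-\eps,1])\le c^{-1}\eps^s\sum_T|T|a_Tx^{|T|}\eps_T^{-s}=O(\eps^s)\qquad(1<s<\kappa).
\]
This proves (b).

\subsection{The correlations}

For a stable tree with $n$ vertices and $\eps=\eps_T$, we claim that
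\begin{equation}\label{eq:q}
\frac{\one\{\eps\le1/4\}}{8n}\,\eps^{-j}e^{-\eps\tau}\le q_j(T,\tau)\le n\,\eps^{-j}e^{-\eps\tau}.
\end{equation}
The Taylor coefficients of $f_\tau$ are non-negative, so $0\le f_\tau(\alpha)_{ii}\le f_\tau(1-\eps)\le e^{-\eps\tau}/\eps$. Also $\tr\Sigma_j\le n\eps^{1-j}$. This gives the upper bound.

For the lower bound, let $v\ge0$ be the unit Perron vector. Keeping only the even part of $f_\tau$ gives, for $\eps\le1/4$,
\[
f_\tau(\alpha)_{ii}\ge v_i^2\,\frac{f_\tau(1-\eps)+f_\tau(\eps-1)}2
\ge\frac{v_i^2}2\Big(\frac{1-\eps^2}{2\eps}-\frac34\Big)e^{-\eps\tau}\ge\frac{v_i^2e^{-\eps\tau}}{8\eps}.
\]
For $j=2$, use in addition $\Lambda\ge(1-\alpha)^{-1}v=v/\eps$ and $\sum_iv_i^3\ge1/n$.

The limits in (c) now follow from \eqref{eq:lln} and \eqref{eq:q}. Suppose $\kappa>j$. By \eqref{eq:q}, $C_j$ is bounded, and $C_j(\tau)=O(\tau^{j-s})$ for $j<s<\kappa$. For $s>\kappa$, term-by-term integration gives
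\[
\int_0^\infty\tau^{s-j-1}C_j(\tau)\,d\tau=\infty .
\]
These facts give the upper exponent and both statements on integrability. Finally, keep only the tree of Lemma~\ref{le:shearer} with $\eps=1/\tau$. This bounds $C_j(\tau)$ from below by a fixed power of $\tau$ for all large $\tau$. \qed

\section{Abundance of nearly unstable trees}\label{app:long}

We prove Theorem~\ref{th:long}. We build a tree with many long paths, and steer the load at its root towards $\theta$ one scale at a time.

Fix an integer $\ell\ge6$ with $8/\ell<\eta$. Let $\theta$ be large, and let $k$ be the least power of $2$ with $k\ge\theta^{2\ell+14}$. Assume $1-1/(k\ell)\le c<1$. In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, while ``const'' may depend on $\theta,\ell,c$.

{\bf Random paths.} Consider the forest obtained by deleting the root of a Poisson($c$) Galton--Watson tree. Call it \emph{tame} if no vertex of that tree has more than $\theta/2$ children. By induction, a tame forest has load at most $1$. Splitting according to whether generation $h$ is reached, the probability $\delta$ of not being tame satisfies
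\[
\delta\le\frac2h+\frac h{\lfloor\theta/2\rfloor!}\qquad\text{for every }h\ge1 .
\]
So $\delta$ decays faster than any power of $\theta$, and for large $\theta$
\begin{equation}\label{eq:cost}
\big(c(1-\delta)\big)^{k\ell}\ge1/\theta .
\end{equation}

Attach independent forests, conditioned to be tame, to the vertices of an infinite path. A forest of load $y$ acts by the map $g\mapsto F(y+g)$. This map preserves $[0,1]$, and its derivative lies in $[\theta^{-2},\theta^{-1}]$. Let $G$ be the limit of the infinite composition. The loads $0$ and $1/\theta$ both have probability $\gtrsim1$, so $G$ has standard deviation $\gtrsim\theta^{-3}$.

Start $k$ independent such paths at the leaves of a complete binary tree. Let $\Psi:[0,1]^k\to[0,1]$ give the value at the top in terms of the values at the leaves. The distortion bound (D) holds here with an absolute constant, because $(\log F')'=2F\le1$ on $[0,2]$. By symmetry, there is a number $B$ with $\partial_i\Psi\asymp B$ everywhere, for all $i$.

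{\bf One scale.} Put $r_n=\theta^{-\ell n}$. Reveal each path until its composite map has an image of length at most $r_n$, and call this information $\mathcal F_n$. At most $\ell n$ vertices of each path are revealed, and each composite has derivative $\gtrsim\theta^{-2}r_n$.

Let $m_n=\E[(G_1,\dots,G_k)\mid\mathcal F_n]$. Given $\mathcal F_n$, the coordinates of $m_{n+1}-m_n$ are independent, centred and bounded by $r_n$. Each $G_i$ has conditional standard deviation $\gtrsim\theta^{-5}r_n$, and lies within $r_{n+1}$ of its coordinate in $m_{n+1}$. For large $\theta$, these coordinates therefore have conditional standard deviation at least $\theta^{-6}r_n$.

Put $w_n=B\sqrt k\,\theta^{-6}r_n$. Up to an error $\text{const}\cdot r_n^2$, the increment $\Psi(m_{n+1})-\Psi(m_n)$ is a sum of conditionally independent centred terms of size $\lesssim Br_n$. The standard deviation $s_n$ of this sum satisfies $w_n\lesssim s_n\lesssim\theta^6w_n$. Choose $n_0$ so that the error is below $w_{n+1}/2$ for $n\ge n_0$.

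Suppose $|\Psi(m_n)-t|\le w_n$ for a target $t$. The Gaussian approximation gives probability $\gtrsim w_{n+1}/s_n$ of landing within $w_{n+1}/2$ of $t$. The Berry--Esseen error is $\lesssim Br_n/s_n$, which is negligible because $w_{n+1}\ge\theta Br_n$. Hence, for large $\theta$ and $n\ge n_0$,
\begin{equation}\label{eq:steer}
P\big(|\Psi(m_{n+1})-t|\le w_{n+1}\mid\mathcal F_n\big)\ge\theta^{-\ell-7}.
\end{equation}

{\bf All scales.} Fix an atom of $\mathcal F_{n_0}$. By Lemma~\ref{le:shearer}, choose a forest whose load $s$ satisfies $|s+\Psi(m_{n_0})-\theta|\le w_{n_0}/2$ on that atom. For small $\eps$, take $t=\theta-s-\eps/2$, so that $|\Psi(m_{n_0})-t|\le w_{n_0}$. By \eqref{eq:steer}, the event $|\Psi(m_n)-t|\le w_n$ has probability at least $\text{const}\cdot\theta^{-(\ell+7)n}$.

On this event, cut each path after its last revealed vertex. Join the top of the binary tree and the roots of the chosen forest to a new root. The load at the new root is within $\text{const}\cdot r_n$ of $\theta-\eps/2$. Take the least $n$ for which this bound is below $\eps/2$. The resulting tree is stable with $\eps_T\le\eps$, and $r_n\ge\text{const}\cdot\eps$.

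It remains to compare with the Poisson($c$) Galton--Watson law on plane trees. A path vertex with $d$ side children and one continuing child has weight
\[
(d+1)\,e^{-c}\frac{c^{d+1}}{(d+1)!}=c\cdot e^{-c}\frac{c^d}{d!},
\]
after summing over the position of the continuing child. Relative to our sampling, each path vertex thus carries a factor at least $c(1-\delta)$. By \eqref{eq:cost}, these factors multiply to at least $\theta^{-n}$. The fixed part of the tree contributes a constant. A plane tree arises at most $|T|^k$ times, since the endpoints of the paths determine the decomposition.

The Galton--Watson tree has unrooted shape $T$ with probability $c^{-1}|T|a_T(ce^{-c})^{|T|}$. We conclude that
\[
\sum_{T:\,\eps_T\le\eps}|T|^{k+1}a_T(ce^{-c})^{|T|}\ge\text{const}\cdot\theta^{-(\ell+8)n}\ge\text{const}\cdot\eps^{1+8/\ell}.
\]
The Galton--Watson tree is unstable with positive probability, so \eqref{eq:x} gives $x(c)>ce^{-c}$. This absorbs the powers of $|T|$:
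\[
\sum_{T:\,\eps_T\le\eps}\frac{a_T\,x(c)^{|T|}}{|T|}\ge\text{const}\cdot\eps^{1+8/\ell}.
\]
Hence $\kappa(c)\le1+8/\ell$. Taking $\eps=1/\tau$ and using \eqref{eq:q} gives $C_1(\tau)\ge\text{const}\cdot\tau^{-8/\ell}$ for all large $\tau$. \qed

\end{document}
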